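\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Fcell}[1]{\mathcal{F}_{\mathrm{cell},#1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
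\newcommand{\myparagraph}[1]{\par\medskip\noindent\textit{#1}}

\title[Testably Learning Algebraic Decision Boundaries]{Testably Learning Concepts with an Algebraic Decision Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Slot, Tiegel \& Wiedmer showed that polynomial threshold functions (PTFs) can be learned testably with respect to the standard Gaussian, and Diakonikolas \& Kane recently obtained a near-optimal running time. Both proofs use that the label of a point is the sign of a polynomial. The corresponding agnostic guarantee uses only that the \emph{decision boundary} lies in a hypersurface of low degree. We ask whether this weaker property suffices for testable learning as well. That is, we consider arbitrary labelings of the connected components of $\{p\neq0\}\subseteq\R^n$, where $p$ has degree $d$. Already for $d=4$, these have VC dimension at least $2^n$. We show that they can nevertheless be testably learned up to excess error $\e$ in time $n^{\tilde O(d^{10}/\e^2)}$. To this end, we prove that any distribution matching $\tilde O(d^{10}/\e^2)$ Gaussian moments divides its mass among the components as the Gaussian does, up to total error $\e$. This number of moments is independent of $n$, and its dependence on $\e$ is optimal up to logarithms. As a secondary result, we prove a dimension-free counterpart of the Milnor--Thom bound: all but $\e$ of the Gaussian measure lies in $(2d/\e)^{O(d^2\log 2d)}$ components.
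\end{abstract}

\maketitle

\section{Introduction}

In the agnostic model, a learner receives samples from a distribution on $\R^n\times\{\pm1\}$. It must return a classifier with error at most $\mathrm{opt}+\e$, where $\mathrm{opt}$ is the least error achievable in a given concept class $\cF$. Efficient algorithms for this task need an assumption on the marginal distribution of the examples, most commonly that it is the standard Gaussian $\gamma=\mathcal N(0,I_n)$. Since this assumption cannot be verified from samples, Rubinfeld \& Vasilyan proposed that the algorithm should check for itself whichever consequences of it are needed.

\begin{definition}[Testable learning \cite{RV23}]
An algorithm, which may either reject its samples or return a classifier, testably learns $\cF$ w.r.t.\ $\gamma$ up to error $\e$ if the following hold.
\begin{enumerate}
\item (Soundness). For every input distribution, with high probability it rejects or returns a classifier with error at most $\mathrm{opt}+\e$.
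\item (Completeness). If the marginal on $\R^n$ is $\gamma$, with high probability it does not reject.
\end{enumerate}
\end{definition}

Slot, Tiegel \& Wiedmer \cite{STW24} proved that degree-$d$ polynomial threshold functions $f=\sign(p)$ are testably learnable in time polynomial in $n$, for fixed $d$ and $\e$. Their tester compares the low-degree moments of the data with those of $\gamma$. Diakonikolas \& Kane \cite{DK26} improved the running time to $n^{\tilde O(d^2/\e^2)}$, which essentially settles the complexity of this class.

\subsection{Descriptions and decision boundaries}
In their discussion of the choice of description, the authors of \cite[Section~2.4]{STW24} distinguish between a concept and the polynomial used to write it down. Our starting point is that the two learning models appear to treat this distinction differently. The testable guarantees above rest on the description $f=\sign(p)$. Kane's agnostic guarantee \cite{Kan11a} does not: its proof only needs that $f$ cannot change its value except on the zero set $Z(p)$. It therefore applies to the following class.

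\begin{definition}[Cell functions]
The \emph{cells} of a polynomial $p$ on $\R^n$ are the connected components of $\R^n\setminus Z(p)$. The class $\Fcell{d}$ of degree-$d$ \emph{cell functions} consists of the Borel functions $f:\R^n\to\{\pm1\}$ that are constant on each cell of some nonzero polynomial of degree at most $d$.
\end{definition}

Equivalently, the decision boundary of $f$ is contained in a hypersurface of degree at most $d$. This class is much larger than the class of PTFs. The quartic
\[
p(x)=\frac12-\sum_{i=1}^n(x_i^2-1)^2
\]
is positive on $\{\pm1\}^n$ and negative on the coordinate hyperplanes, so the vertices of the hypercube lie in $2^n$ different cells. Thus \emph{every} function on the hypercube is the restriction of a degree-$4$ cell function. By counting, some of these are not Boolean combinations of PTFs of total degree $o(n)$.

\myparagraph{Does testable learning need a description?}
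The $2^n$ cells above have tiny Gaussian measure, and an agnostic learner may ignore them. A testable learner may not. A distribution that matches $k$ Gaussian moments can be supported on just $n^{O(k)}$ points, far fewer than the number of cells available. If a hypersurface of bounded degree could enclose each of these points in a tiny cell of its own, then the moment-matching tester would certify nothing about $\Fcell{d}$. We therefore ask: \emph{is a decision boundary of low degree enough for testable learning?} To our knowledge, this question has not been considered before.

\subsection{Our contributions}
We answer this question affirmatively, using the same tester and the same learner as for PTFs.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Degree-$d$ cell functions can be testably learned up to error $\e$ w.r.t.\ $\gamma$ in time and sample complexity $n^{\tilde O(d^{10}/\e^2)}$.
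\end{theorem}

The underlying statement is that, if $\cD'$ matches the moments of $\gamma$ up to degree $\tilde O(d^{10}/\e^2)$, then for every nonzero $p$ of degree at most $d$,
\begin{equation}\label{eq:tv}
\cD'(Z(p))+\sum_{C\text{ a cell of }p}|\cD'(C)-\gamma(C)|\le\e.
\end{equation}
Already for PTFs, $\Omega(d^2/\e^2)$ moments are necessary, and statistical query learners need time $n^{\Omega(d^2/\e^2)}$ \cite{DKPZ21,DK26}. So for fixed $d$, the exponent in Theorem~\ref{thm:informal} is optimal in these two senses up to logarithmic factors. It is then the same as for a single halfspace.

Our proof relies on a geometric result which may be of independent interest. The number of cells can be exponential in $n$, but the number that matter for the Gaussian does not depend on $n$, and is polynomial in $1/\e$ for fixed $d$.

\begin{theorem}\label{thm:count}
Let $d\ge1$ and $\e\in(0,1/2)$. For any nonzero polynomial of degree at most $d$, in any number of variables, there are at most $(2d/\e)^{O(d^2\log 2d)}$ cells whose union has Gaussian measure at least $1-\e$.
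\end{theorem}

For comparison, Gaussian isoperimetry and the surface area bound of \cite{Kan11a} give $\exp(O(d^2/\e^2))$ cells. Finally, we show that cell functions satisfy uniform convergence under $\gamma$ with $O_{d,\e}(n^d)$ samples, as PTFs do, despite their VC dimension (Theorem~\ref{thm:uniform}).

\myparagraph{Limitations.}
We have not optimized the exponent of $d$, and we do not know whether $\tilde O(d^2/\e^2)$ moments suffice for \eqref{eq:tv}. On the subclass of PTFs, the bound of \cite{DK26} is better than ours. The example above shows that Theorem~\ref{thm:informal} has no analog for the uniform distribution on the hypercube.

\subsection{Previous work}
Gollakota, Klivans \& Kothari \cite{GKK23} reduced testable learning to \emph{fooling} by moment matching, or equivalently to the existence of \emph{sandwiching} polynomials. There are two relevant ways of establishing these properties.

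\myparagraph{Using a description.}
Kane \cite{Kan11b} showed that $k$-independent Gaussians fool PTFs, and \cite{STW24} extended this to approximate moment matching. These proofs control the joint law of a bounded number of polynomials into which $p$ decomposes. The values of those polynomials determine the sign of $p$, but they need not determine the cell. The work closest to ours is \cite{DK26}. We use its anti-concentration lemma, and we borrow its method of smoothing indicators with the Gaussian wave equation and multiplying by a high power of $p/c-1$. That method certifies the sign of $p$ at a point. What we add is a way to certify connectivity.

\myparagraph{Using the boundary.}
In the agnostic model, a bound on Gaussian surface area suffices for learning \cite{KOS08,PSW26}. It does not suffice for fooling. Indeed, fix $k$, and take a distribution with $n^{O(k)}$ atoms that matches $k$ moments of $\gamma$. The union of the unit balls around its atoms has full mass, while its Gaussian measure and surface area tend to $0$ as $n\to\infty$. Klivans, Stavropoulos \& Vasilyan \cite{KSV26} do obtain sandwiching polynomials from a condition on the boundary, but of degree polynomial in the number of directions on which the concept depends. For a cell function this number can be $n$. We are not aware of an earlier bound for cell functions that is independent of the dimension.

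\section{Technical overview}

\subsection{Preliminaries}
We write $\gamma$ for the standard Gaussian in any dimension. Expectations and the norms $\|\cdot\|_1,\|\cdot\|_2$ of functions refer to $\gamma$ unless stated otherwise. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\nabla^jq$ for the tensor of all ordered partial derivatives of order $j$, and $\Sph^L$ for the unit sphere in $\R^{L+1}$, with coordinates indexed from $0$. Throughout, $d\ge1$ and $\e\in(0,1/2)$. The notation $\tilde O$ hides powers of $\log(2d/\e)$. Implied constants are absolute unless a subscript says otherwise.

A distribution $\cD'$ \emph{matches the moments} of $\gamma$ up to degree $k$ with slack $\eta$ if $|\E_{\cD'}[x^\alpha]-\E[x^\alpha]|\le\eta$ for all monomials of degree at most $k$. It \emph{fools} $\cF$ up to error $\e$ if $|\E_{\cD'}[f]-\E[f]|\le\e$ for all $f\in\cF$. We use the following known results.

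\begin{fact}[Milnor--Thom]\label{fact:milnor}
A polynomial of degree at most $d$ on $\R^s$ has at most $(d+1)(2d+1)^s\le(3d)^{s+1}$ cells.
\end{fact}
This is the bound of \cite{Mil64} for the variety $\{(x,t):tp(x)=1\}\subseteq\R^{s+1}$.

\begin{fact}[{Hypercontractivity, see \cite[Chapter 11]{OD14}}]\label{fact:hyper}
If $X,X'$ are $\rho$-correlated standard Gaussian vectors and $C$ is Borel, then $\PP[X,X'\in C]\le\gamma(C)^{2/(1+|\rho|)}$. If $h$ is a polynomial of degree at most $k$, then $\E[h^4]\le9^k\,\E[h^2]^2$.
\end{fact}

\begin{fact}[Anti-concentration]\label{fact:anti}
There is a constant $C_0\ge1$ such that, for every nonzero polynomial $q$ of degree at most $d$, every $t>0$ and $Y\sim\gamma$:
\begin{enumerate}
\item $\PP[|q(Y)|\le t\|q\|_2]\le C_0d\,t^{1/d}$ \ \textup{\cite[Theorem 8]{CW01}};
\item $\PP[|\nabla^jq(Y)|\le t^j|q(Y)|\text{ for all }j\ge1]\ge1-C_0d/t$ \ \textup{\cite[Lemma 7]{DK26}}.
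\end{enumerate}
\end{fact}

For $g\in L^2(\gamma)$ with degree-$j$ Hermite components $g_j$, and for $u\in\R$, the \emph{wave operator} is $W_ug=\sum_j\cos(u\sqrt j)\,g_j$. It is a contraction on $L^2(\gamma)$.

\begin{fact}[{Finite speed of propagation \cite{vNP16}, see \cite[Lemma 3]{DK26}}]\label{fact:wave}
For every Borel set $S$, the function $W_u\one_S$ vanishes almost everywhere on $\{x:\dist(x,S)>|u|\}$.
\end{fact}

We also need three elementary facts, which are proved in Appendix~\ref{app:facts}.

\begin{fact}\label{fact:sphere}
Let $\xi$ be uniform on $\Sph^L$, where $L\ge1$.
\begin{enumerate}
\item For $r\in[0,1]$, we have $\PP[1-\xi_0^2\le r^2]\le r^L$.
\item If $\langle a,a'\rangle\ge0$ for all $a,a'$ in a closed set $C\subseteq\Sph^L$, then $\PP[\xi\in C]\le2^{-L/2}$.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:norming}
For any $J$-dimensional space of continuous functions on a compact interval, there are points $\theta_1,\dots,\theta_J$ such that $\max|g|\le\sum_i|g(\theta_i)|$ for all $g$ in the space.
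\end{fact}

\begin{fact}\label{fact:coef}
The absolute values of the coefficients of a polynomial $h$ of degree at most $k$ on $\R^n$ sum to at most $(3k(n+1))^k\|h\|_1$.
\end{fact}

\subsection{Review of existing techniques}\label{sec:review}
As in \cite{STW24}, the learning algorithm comes from the following reduction.

\begin{theorem}[{\cite[Theorem 4.5]{GKK23}, see also \cite[Section 2.2]{STW24}}]\label{thm:gkk}
Suppose that every distribution matching the moments of $\gamma$ up to degree $k$ with slack $\eta\le\e$ fools $\cF$ up to error $\e/2$. Then $\cF$ can be testably learned w.r.t.\ $\gamma$ up to error $\e$ in time and sample complexity $(2kn)^{O(k)}\eta^{-O(1)}$.
\end{theorem}

The learner is $L_1$ polynomial regression. Its output is a PTF of degree $k$, so the VC dimension of $\cF$ plays no role.

\myparagraph{Certifying a sign.}
Suppose that $p$ is close to a constant $c>0$ on a neighborhood of a set $S$. Averaging $W_u\one_S$ over $u$ gives a polynomial $w_S$ that is concentrated near $S$. The key inequality of \cite{DK26} is
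\begin{equation}\label{eq:dk}
w_S^2\,\one_{\{p\le0\}}\le w_S^2\,(p/c-1)^{2M}.
\end{equation}
The right-hand side is a polynomial with exponentially small Gaussian mean. Hence $w_S$ has little weight on $\{p\le0\}$ under any moment-matching distribution. Roughly, an error of $2^{-M}$ costs degree $M^2d^2/\e^2$. Of course, \eqref{eq:dk} cannot tell apart two cells in which $p$ takes the same values.

\subsection{Overview of the proof of Theorem~\ref{thm:informal}}
Let $x_0\sim\cD'$. We draw independent, truly Gaussian points $x_1,\dots,x_L$, and try to join $x_0$ to a combination of $x_1,\dots,x_L$ alone by a path avoiding $Z(p)$. The cell of such a combination may be a very complicated function of $x_1,\dots,x_L$. This is harmless, since we only need low degree in $x_0$.

\myparagraph{Finding a path.}
We look for the path among the points $\sum_ia_ix_i$ with $a\in\Sph^L$. In terms of $a$, it should lead from the pole $e_0$ to the equator $\{a_0=0\}$. By Theorem~\ref{thm:count}, most of the sphere is covered by a number of cells that does not depend on $L$. Within one cell, the points that cannot reach their own equator make acute angles with each other, so they have measure at most $2^{-L/2}$. Thus, for Gaussian $x_0$, a path exists with high probability as soon as $L=\tilde O(d^2)$. It is essential here that $L$ depends only polylogarithmically on $1/\e$. We then round the path to a net $\cV\subseteq\Sph^L$ with $\log|\cV|=\tilde O(d^2)$.

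\myparagraph{Certifying a path.}
A variant of \eqref{eq:dk} certifies a single edge of the path. It is tempting to partition the sample space according to the path and to add up the errors. But there may be exponentially many paths in $|\cV|$, and $M$ would have to be enormous. Instead, we use the midpoint recursion from Savitch's theorem \cite{Sav70}. We partition according to the midpoint only. The two halves of the path then give separate error terms, and each term is partitioned further \emph{without regard to the other half}. This is possible because $w_S$ is additive in $S$. The number of terms drops to $|\cV|^{O(\log|\cV|)}$. So $M=\tilde O(d^4)$ suffices, and the degree is $\tilde O(d^{10}/\e^2)$.

\section{Testable learning of cell functions}

We now state and prove our main result in full.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
There is an integer
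\[
k=O\big(d^{10}\e^{-2}\log^{14}(2d/\e)\big),
\]
independent of $n$, such that the following hold.
\begin{enumerate}
\item For each $f\in\Fcell{d}$, there are polynomials $h_-,h_+$ of degree at most $k$ with $h_-\le f\le h_+$ on all of $\R^n$ and $\E[h_+-h_-]\le\e/4$.
\item Every distribution matching the moments of $\gamma$ up to degree $k$ with slack $\eta\le\frac\e8(3k(n+1))^{-k}$ fools $\Fcell{d}$ up to error $\e/2$.
\item $\Fcell{d}$ can be testably learned w.r.t.\ $\gamma$ up to error $\e$ in time and sample complexity $(kn)^{O(k)}$.
\end{enumerate}
\end{theorem}

The theorem follows quickly from the next proposition, as we show in Section~\ref{sec:conclusion}.

\begin{proposition}\label{prop:lower}
Let $A$ be a union of cells of a nonzero polynomial $p$ of degree at most $d$. There is a polynomial $h$ of degree $O(d^{10}\e^{-2}\log^{14}(2d/\e))$ with $h\le\one_A$ on all of $\R^n$ and $\E[h]\ge\gamma(A)-9\e$.
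\end{proposition}

We prove Theorem~\ref{thm:count} in Section~\ref{sec:count}, use it to find paths in Section~\ref{sec:paths}, and construct $h$ in Section~\ref{sec:certify}.

\subsection{Counting the cells that carry the Gaussian measure}\label{sec:count}
Kane \cite{Kan11a} bounds the noise sensitivity of a PTF by restricting it to a random circle. We restrict to a random sphere of logarithmic dimension, and compare two estimates of a collision probability.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $p$ be the polynomial, on $\R^n$. Set
\[
N=\lceil\log_2(18d^2/\e)\rceil,\qquad r=\frac1{6d},\qquad\zeta=r^{4N/r^2}.
\]
Call a cell \emph{small} if its measure is at most $\zeta$, and let $m$ be the total measure of the small cells. There are at most $1/\zeta=(2d/\e)^{O(d^2\log2d)}$ other cells, so it suffices to show that $m\le\e$.

Let $\Xi$ be an $n\times(N+1)$ standard Gaussian matrix and let $\xi,\xi'$ be uniform on $\Sph^N$, all independent. Let $P$ be the probability that $\Xi\xi$ and $\Xi\xi'$ lie in the same small cell.

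First, we condition on $\Xi$. Each cell of $p\circ\Xi$ is mapped by $\Xi$ into a single cell of $p$. By Fact~\ref{fact:milnor}, at most $(3d)^{N+2}$ of the numbers $\pi_C=\PP[\Xi\xi\in C\mid\Xi]$ are therefore nonzero. Since $\Xi\xi\sim\gamma$, the Cauchy--Schwarz and Jensen inequalities give
\[
P=\E\Big[\sum_{C\text{ small}}\pi_C^2\Big]\ge\frac{\E\big[(\sum_{C\text{ small}}\pi_C)^2\big]}{(3d)^{N+2}}\ge\frac{m^2}{(3d)^{N+2}}.
\]

Next, we condition on $\xi,\xi'$ instead. Then $\Xi\xi$ and $\Xi\xi'$ are $\rho$-correlated standard Gaussians, where $\rho=\langle\xi,\xi'\rangle$. We have $\frac2{1+|\rho|}\ge1+\frac{1-\rho^2}4$. So Facts~\ref{fact:hyper} and~\ref{fact:sphere}(1) give
\[
P\le\E\Big[\sum_{C\text{ small}}\gamma(C)\,\zeta^{(1-\rho^2)/4}\Big]\le m\big(r^N+\zeta^{r^2/4}\big)=2mr^N.
\]
Together, these yield $m\le2(3d)^{N+2}r^N=18d^22^{-N}\le\e$.
\end{proof}

\subsection{Paths in a random subspace}\label{sec:paths}
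We need paths that keep some distance from the boundary. To enforce this without leaving the scope of Theorem~\ref{thm:count}, we express it by a polynomial inequality.

\begin{lemma}\label{lem:flat}
Let $q$ be a nonzero polynomial of degree at most $d$. Set
\[
\tau=\frac{\e}{2C_0d},\qquad q^\flat=q^2-\sum_{j=1}^d\tau^{2j}|\nabla^jq|^2.
\]
Then $q^\flat$ has degree at most $2d$, and $q^\flat\ge\frac23q^2>0$ on a set of Gaussian measure at least $1-\e$. If $q^\flat(y)>0$, then
\begin{equation}\label{eq:taylor}
|q(x)-q(y)|\le|q(y)|\sum_{j=1}^d\frac{(|x-y|/\tau)^j}{j!}\qquad\text{for all }x.
\end{equation}
In particular, $q$ then has no zero within distance $\tau/2$ of $y$.
\end{lemma}

\begin{proof}
For the measure bound, use Fact~\ref{fact:anti}(2) with $t=1/(2\tau)$, and $\sum_{j\ge1}4^{-j}=1/3$. If $q^\flat(y)>0$, then $q(y)\ne0$ and $|\nabla^jq(y)|\le\tau^{-j}|q(y)|$ for all $j$. Taylor's formula gives \eqref{eq:taylor}. The last claim follows from $e^{1/2}-1<1$.
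\end{proof}

\begin{proposition}[Reaching the equator]\label{prop:equator}
For each integer $\Delta\ge1$, there are $L=O(\Delta^2\log^2(2\Delta/\e))$ and $\beta\in(0,1)$ with $\log(1/\beta)=O(\log(2\Delta/\e))$ such that the following holds. Let $\Psi$ be a polynomial of degree at most $\Delta$ that does not vanish identically on $\Sph^L$. Then all points $a\in\Sph^L$ outside a set of normalized measure $4\e$ can be joined to a point orthogonal to $a$ by a path in $\Sph^L$ that stays at distance more than $\beta$ from $Z(\Psi)\cap\Sph^L$.
\end{proposition}

\begin{proof}
Let $R$ be the bound of Theorem~\ref{thm:count} for degree $6\Delta$ and error $\e$. As $R$ does not depend on the dimension, we may set $L=\lceil2\log_2(R/\e)\rceil$.

The polynomial $\Psi(a)\Psi(-a)$ is even. Multiplying its monomials by powers of $|a|^2$, we obtain a homogeneous polynomial $q$ of degree $2\Delta$ that agrees with it on $\Sph^L$. Since $Z(\Psi)\cap\Sph^L$ is a null subset of the sphere, $q$ is nonzero. Let $q^\flat$ and $\tau$ be given by Lemma~\ref{lem:flat} for degree $2\Delta$, and set
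\[
\varrho=\sqrt{(L+1)/\e},\qquad\beta=\frac\tau{2\varrho},\qquad\Omega=\{g\in\R^{L+1}:q^\flat(g)>0,\ |g|<\varrho\}.
\]
By Lemma~\ref{lem:flat} and Markov's inequality, $\gamma(\Omega)\ge1-2\e$. Also $0\notin\Omega$, since $q(0)=0$. If $g\in\Omega$ and $z\in Z(\Psi)\cap\Sph^L$, then $q(|g|z)=0$, and so
\begin{equation}\label{eq:margin}
\Big|\frac g{|g|}-z\Big|\ge\frac\tau{2|g|}>\beta.
\end{equation}

The set $\Omega$ is a union of cells of $q^\flat(g)(\varrho^2-|g|^2)$, which has degree at most $6\Delta$. By Theorem~\ref{thm:count}, at most $R$ of these cells cover all of $\Omega$ except for measure $\e$. For each such cell $C$, let
\[
C'=\{g\in C:\langle g,g'\rangle\ge0\text{ for all }g'\in C\}.
\]
Applying Fact~\ref{fact:sphere}(2) to the closure of the radial projection of $C'$, we find $\gamma(C')\le2^{-L/2}\le\e/R$. Hence a Gaussian point $g$ lies in one of the sets $C\setminus C'$ with probability at least $1-4\e$.

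In that case, since $C$ is open and connected, it contains a path from $g$ to some $g'$ with $\langle g,g'\rangle<0$. We stop this path when it meets $g^\perp$, and project it radially to $\Sph^L$. By \eqref{eq:margin}, the result is a path as required for $a=g/|g|$, which is uniform on $\Sph^L$.
\end{proof}

\myparagraph{Set-up.}
For the proof of Proposition~\ref{prop:lower}, we now fix $p$ and $A$, and normalize so that $\|p\|_2=1$. Let $p^\flat$ and $\tau=\e/(2C_0d)$ be as in Lemma~\ref{lem:flat}, and set
\[
\kappa=\frac12\Big(\frac\e{C_0d}\Big)^d,\qquad\Phi=p^\flat-\kappa^2(1+p^4),\qquad G=\{\Phi>0\}.
\]
Then $\Phi$ has degree at most $4d$, and
\begin{equation}\label{eq:G}
p^\flat>0\quad\text{and}\quad\kappa<|p|<1/\kappa\qquad\text{on }G.
\end{equation}
Conversely, $\Phi\ge p^2/6>0$ wherever $p^\flat\ge\frac23p^2$ and $2\kappa\le|p|\le1/(2\kappa)$. By Lemma~\ref{lem:flat}, Fact~\ref{fact:anti}(1) and Chebyshev's inequality, it follows that $\gamma(G)\ge1-3\e$.

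Let $L,\beta$ be given by Proposition~\ref{prop:equator} for $\Delta=4d$. We view $\by=(y_0,\dots,y_L)\in(\R^n)^{L+1}$ as a matrix, so that $\by a=\sum_ia_iy_i$. Fix a $\beta/4$-net $\cV$ of $\Sph^L$ that contains $e_0$, and such that $\cV_0=\{b\in\cV:b_0=0\}$ is a $\beta/4$-net of the equator. By the usual volume argument, we may assume that $|\cV|\le(18/\beta)^{L+1}$, and so
\begin{equation}\label{eq:net}
\log|\cV|=O\big(d^2\log^3(2d/\e)\big).
\end{equation}
An \emph{edge} is a shortest spherical arc between two distinct points $a,b\in\cV$ with $|a-b|\le3\beta/4$. An edge is \emph{open} for $\by$ if $\by$ maps all of its points into $G$. The set of $\by$ for which a given edge is open is an open set. By \eqref{eq:G}, if a path of open edges joins $a$ to $b$, then $\by a$ and $\by b$ lie in the same cell of $p$.

\begin{lemma}\label{lem:open}
If $\bY\in(\R^n)^{L+1}$ is standard Gaussian, then with probability at least $1-7\e$, a path of edges open for $\bY$ joins $e_0$ to $\cV_0$.
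\end{lemma}

\begin{proof}
Let $O$ be an independent, uniformly random orthogonal matrix. As $\bY O$ has the same law as $\bY$, it suffices to prove the claim for $\bY O$. Almost surely $\Phi(Y_0)\ne0$. Given $\bY$, we can thus apply Proposition~\ref{prop:equator} to the polynomial $a\mapsto\Phi(\bY a)$ and the uniform point $Oe_0$. Rotating back, we obtain with probability at least $1-4\e$ a path from $e_0$ to the equator such that $\Phi(\bY Oa)\neq0$ for all $a\in\Sph^L$ within distance $\beta$ of it.

With probability at least $1-3\e$, we have $\bY Oe_0\in G$. If both events occur, then $\Phi(\bY Oa)>0$ on this whole neighborhood, because the neighborhood is connected. Now choose points along the path at consecutive distances at most $\beta/4$. Round each to a point of $\cV$ within distance $\beta/4$, the first to $e_0$ and the last to a point of $\cV_0$. Consecutive rounded points are equal or span an edge. This edge lies within distance $3\beta/4+\beta/4$ of the path, so it is open.
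\end{proof}

\subsection{Certifying connectivity by polynomials}\label{sec:certify}

\subsubsection{Smoothed indicators}
The construction in this subsection, including the use of a product of sinc functions, is adapted from \cite{DK26}. Let $M\ge4$ be an even integer, to be chosen later. With $\sinc t=(\sin t)/t$, set
\[
\delta=\frac\tau{10},\qquad\psi(u)=\prod_{j=1}^d\sinc\Big(\frac u{j\delta}\Big),\qquad B=\frac{M+2}\delta\sum_{j=1}^d\frac1j.
\]
Using $|\sinc t|\le1/|t|$ for the first $j$ factors and $|\sinc t|\le1$ for the others, we get
\begin{equation}\label{eq:psi}
|\psi(u)|\,\frac{(|u|/\delta)^j}{j!}\le1\qquad(0\le j\le d).
\end{equation}
Let $U$ have density proportional to $\psi^{M+2}$. For a Borel set $S\subseteq(\R^n)^{L+1}$, define
\[
w_S=\E_U[W_U\one_S].
\]
The function $\sinc(u/s)$ is the Fourier transform of the uniform distribution on $[-1/s,1/s]$. Hence $\E[\cos(Ut)]=0$ for $|t|>B$, and so $w_S$ is a polynomial of degree at most $B^2$. The map $S\mapsto w_S$ is additive over disjoint unions. As each $W_u$ is a contraction that preserves the mean,
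\begin{equation}\label{eq:moments}
\E[w_S]=\gamma(S),\qquad\E[w_S^2]\le\gamma(S).
\end{equation}

\begin{lemma}\label{lem:local}
Let $\phi$ be a Borel function such that $|\psi(u)\phi(\bx)|\le1/4$ whenever $\dist(\bx,S)\le|u|$. Then $\E[w_S^2\phi^{2M}]\le4^{-M}$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:wave}, we have $\psi(u)^M\|\phi^MW_u\one_S\|_2\le4^{-M}$ for all $u$. Minkowski's integral inequality gives
\[
\|\phi^Mw_S\|_2\le4^{-M}\,\frac{\int\psi^2}{\int\psi^{M+2}}.
\]
The numerator is at most $\int\sinc^2(u/\delta)\,du=\pi\delta$. For $|u|\le\delta$, the bound $\sinc t\ge1-t^2/6$ gives $\psi(u)\ge1-\pi^2/36\ge2^{-1/2}$. So the denominator is at least $\delta2^{-M/2}$. Finally, $\pi2^{-3M/2}\le2^{-M}$ as $M\ge4$.
\end{proof}

\subsubsection{The midpoint recursion}
Let $K=2\lfloor B^2\rfloor+2dM$. Call a function $H(\bx)$ \emph{admissible} if it is a polynomial of degree at most $K$ in $x_0$ whose coefficients are $\gamma$-integrable Borel functions of $x_1,\dots,x_L$. For a function $F$ on $(\R^n)^{L+1}$, set
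\[
\|F\|_*=\inf\big\{\E[H]^{1/2}:H\text{ admissible},\ H\ge F^2\text{ everywhere}\big\}.
\]
This quantity is monotone in $|F|$. It also satisfies the triangle inequality, as one sees by optimizing over $s>0$ in $(F+F')^2\le(1+s)F^2+(1+1/s)F'^2$. For $a,b\in\cV$, define
\[
D_{a,b}(\bx)=|\one_A(\bx a)-\one_A(\bx b)|,
\]
and set $Q=(17/\kappa^2)^{2d+1}\sqrt{4dM+1}$. We first treat a single edge.

\begin{lemma}\label{lem:edge}
Suppose that $a,b\in\cV$ span an edge which is open for all $\by$ in a Borel set $S$. Then $\|w_SD_{a,b}\|_*\le Q2^{-M}$.
\end{lemma}

\begin{proof}
Parametrize the edge by arc length as $a(\theta)$, $\theta\in I$. For every $\bx$, the function $g_\bx(\theta)=p(\bx a(\theta))$ is a trigonometric polynomial of degree at most $d$. These form a space of dimension $2d+1$, which we equip with the supremum norm on $I$. For $\by\in S$, we have $\kappa<|g_\by|<1/\kappa$ on $I$ by \eqref{eq:G}.

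Choose a maximal $\kappa/8$-separated subset of $\{g_\by:\by\in S\}$. By the volume argument, it has at most $(17/\kappa^2)^{2d+1}$ elements. Partition $S$ into Borel sets $S_c$, one for each element $c$ of this subset, so that $|g_\by-c|\le\kappa/8\le|c|/8$ on $I$ for all $\by\in S_c$. Fix $c$, and let
\[
\phi_\theta(\bx)=\frac{g_\bx(\theta)}{c(\theta)}-1\qquad(\theta\in I).
\]

If $\by\in S_c$ and $|\bx-\by|\le|u|$, then $|\bx a(\theta)-\by a(\theta)|\le|u|$. We apply \eqref{eq:taylor} at the point $\by a(\theta)\in G$, and then \eqref{eq:psi}, to obtain
\[
|\psi(u)\phi_\theta(\bx)|\le|\psi(u)|\Big(\frac18+\frac98\sum_{j=1}^d10^{-j}\frac{(|u|/\delta)^j}{j!}\Big)\le\frac18+\frac98\cdot\frac19=\frac14.
\]
By continuity, the same holds whenever $\dist(\bx,S_c)\le|u|$. So Lemma~\ref{lem:local} gives $\E[w_{S_c}^2\phi_\theta^{2M}]\le4^{-M}$ for each $\theta\in I$.

For every $\bx$, the function $\theta\mapsto\phi_\theta(\bx)^{2M}$ is a trigonometric polynomial of degree at most $2dM$ divided by $c^{2M}$. Such quotients form a space of dimension $J=4dM+1$. Let $\theta_1,\dots,\theta_J$ be the points given by Fact~\ref{fact:norming} for this space; they do not depend on $\bx$. If $D_{a,b}(\bx)=1$, then the curve $\bx a(\theta)$ meets both $A$ and its complement. Since $A$ is a union of cells, the curve meets $Z(p)$, and there $\phi_\theta(\bx)=-1$. Hence, for all $\bx$,
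\[
w_{S_c}(\bx)^2D_{a,b}(\bx)^2\le\sum_{i=1}^Jw_{S_c}(\bx)^2\phi_{\theta_i}(\bx)^{2M}.
\]
The right-hand side is a polynomial of degree at most $K$ with mean at most $J4^{-M}$. Thus $\|w_{S_c}D_{a,b}\|_*\le\sqrt J\,2^{-M}$. Summing over $c$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:savitch}
Let $a,b\in\cV$, let $t\ge0$ be an integer, and let $S$ be a Borel set. Suppose that for each $\by\in S$, some path of at most $2^t$ edges open for $\by$ joins $a$ to $b$. Then
\[
\|w_SD_{a,b}\|_*\le(2|\cV|)^t\,Q2^{-M}.
\]
\end{lemma}

\begin{proof}
We use induction on $t$, for all $a,b,S$ at once. For $t=0$, either $a=b$ and $D_{a,b}=0$, or $S$ is empty, or Lemma~\ref{lem:edge} applies. Let $t\ge1$. For each $\by\in S$, there is a $v\in\cV$ that is joined to each of $a$ and $b$ by at most $2^{t-1}$ open edges. Choosing the first such $v$ in a fixed order, we partition $S$ into Borel sets $S_v$. We have $w_S=\sum_vw_{S_v}$, and $D_{a,b}\le D_{a,v}+D_{v,b}$ for every $v$. Therefore
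\[
\|w_SD_{a,b}\|_*\le\sum_{v\in\cV}\big(\|w_{S_v}D_{a,v}\|_*+\|w_{S_v}D_{v,b}\|_*\big).
\]
The induction hypothesis applies to each of these $2|\cV|$ terms.
\end{proof}

\subsubsection{Construction of the lower approximation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $S$ be the set of $\by$ such that $y_0\in A$ and a path of open edges joins $e_0$ to $\cV_0$. By Lemma~\ref{lem:open},
\begin{equation}\label{eq:S}
\gamma(S)\ge\gamma(A)-7\e.
\end{equation}
Partition $S$ into Borel sets $S_b$ according to the first point $b\in\cV_0$ that can be reached. Set $\chi(\bx)=1-\one_A(x_0)$ and $\chi_b(\bx)=1-\one_A(\bx b)$. Then $\chi\le D_{e_0,b}+\chi_b$, and so
\[
\|w_S\chi\|_*\le\sum_{b\in\cV_0}\big(\|w_{S_b}D_{e_0,b}\|_*+\|w_{S_b}\chi_b\|_*\big).
\]
A shortest open path has fewer than $|\cV|$ edges. So Lemma~\ref{lem:savitch} bounds the first term, with $t=\lceil\log_2|\cV|\rceil$.

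For the second term, note that $\chi_b$ does not depend on $x_0$, because $b_0=0$. Hence $w_{S_b}^2\chi_b$ is itself admissible. For $\by\in S_b$ we have $\by b\in A\cap G$. By Lemma~\ref{lem:flat}, the ball of radius $\tau/2=5\delta$ around $\by b$ then lies in $A$. Thus $\chi_b(\bx)=0$ whenever $\dist(\bx,S_b)\le4\delta$. On the other hand, $|\psi(u)|\le1/4$ for $|u|\ge4\delta$ by \eqref{eq:psi}. So Lemma~\ref{lem:local} applies to $\phi=\chi_b$, and $\|w_{S_b}\chi_b\|_*\le2^{-M}$. Altogether,
\[
\|w_S\chi\|_*\le|\cV|\big((2|\cV|)^tQ+1\big)2^{-M}.
\]
We have $\log Q=O(d^2\log(2d/\e)+\log M)$. By \eqref{eq:net}, the right-hand side is therefore less than $\e$ for a suitable even
\[
M=O\big(d^4\log^6(2d/\e)\big).
\]
With this choice, $B=O(d^5\e^{-1}\log^7(2d/\e))$ and $K=O(d^{10}\e^{-2}\log^{14}(2d/\e))$.

We have shown that there is an admissible $H\ge w_S^2\chi$ with $\E[H]\le\e^2$. Consider the admissible function
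\[
\tilde h=2w_S-w_S^2-\e-H/\e.
\]
If $x_0\in A$, then $\tilde h\le2w_S-w_S^2\le1$. If $x_0\notin A$, then $2w_S\le\e+w_S^2/\e\le\e+H/\e$, so $\tilde h\le0$. Thus $\tilde h(\bx)\le\one_A(x_0)$ for all $\bx$. By \eqref{eq:moments} and \eqref{eq:S},
\[
\E[\tilde h]\ge\gamma(S)-2\e\ge\gamma(A)-9\e.
\]
Averaging $\tilde h$ over Gaussian $x_1,\dots,x_L$ gives the required polynomial $h(x_0)$, of degree at most $K$.
\end{proof}

\subsection{Proof of testable learning of cell functions}\label{sec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ be constant on the cells of $p$, and let $A$ and $A'$ be the unions of the cells on which $f=1$ and $f=-1$, respectively. Then $\gamma(A)+\gamma(A')=1$. Let $h\le\one_A$ and $h'\le\one_{A'}$ be given by Proposition~\ref{prop:lower} with $\e/144$ in place of $\e$, and let $k\ge1/\e$ be the resulting degree bound. Set $h_-=2h-1$ and $h_+=1-2h'$. Then $h_-\le f\le h_+$ everywhere, including on $Z(p)$, and $\E[h_+-h_-]\le36\e/144=\e/4$. This proves (1).

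It follows that $\|h_\pm\|_1\le2$. Let $\cD'$ be as in (2). By Fact~\ref{fact:coef}, the means of $h_\pm$ under $\cD'$ and $\gamma$ differ by at most $\e/4$. Hence
\[
\E_{\cD'}[f]\le\E_{\cD'}[h_+]\le\E[h_+]+\e/4\le\E[f]+\e/2.
\]
The lower bound follows in the same way from $h_-$. This proves (2), and (3) follows by Theorem~\ref{thm:gkk}.
\end{proof}

To obtain \eqref{eq:tv}, apply (2) to the function that equals $-1$ on the cells with $\cD'(C)<\gamma(C)$, and $1$ elsewhere.

\begin{remark}[Spherical designs]
Multiplying a uniform point of a spherical $k$-design in $\Sph^{n-1}$ by the norm of an independent Gaussian vector gives a distribution that matches $k$ moments of $\gamma$. The cells of a homogeneous polynomial are the cones over its nodal domains on the sphere. So by \eqref{eq:tv}, in every dimension, a design of strength $\tilde O(d^{10}/\e^2)$ is equidistributed up to total error $\e$ among the nodal domains of every spherical harmonic of degree $d$.
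\end{remark}

\section{Uniform convergence for cell functions}

The paths of Lemma~\ref{lem:open} also show that the large VC dimension of $\Fcell{d}$ does not affect the order of its sample complexity under the Gaussian.

\begin{theorem}\label{thm:uniform}
There is an $m=O_{d,\e}(n^d)$ such that, with probability at least $0.99$, the empirical distribution of $m$ samples from $\gamma$ fools $\Fcell{d}$ up to error $\e$.
\end{theorem}

The order $n^d$ is optimal, because any set of fewer than $\binom{n+d}d$ points lies in the zero set of a nonzero polynomial of degree at most $d$.

\begin{proof}
Let $p$, $A$ and $S$ be as in the proof of Proposition~\ref{prop:lower}. By \eqref{eq:S}, there are $y_1,\dots,y_L$ for which the slice
\[
E=\{x:(x,y_1,\dots,y_L)\in S\}\subseteq A
\]
has measure at least $\gamma(A)-7\e$. We claim that the family of all such slices, over all $p$, $A$ and $y_1,\dots,y_L$, has VC dimension $O_{d,\e}(n^d)$.

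The net $\cV$ and the numbers $L,\tau,\kappa$ depend only on $d$ and $\e$. The set $\cV_A=\{b\in\cV_0:\sum_{i\ge1}b_iy_i\in A\}$ does not depend on $x$, and $x\in E$ if and only if a path of open edges joins $e_0$ to $\cV_A$. An edge $a(\theta)$ is open when the trigonometric polynomial $\Phi(\by a(\theta))$, of degree at most $4d$, is positive on a fixed interval. By the Tarski--Seidenberg theorem, this is a fixed semialgebraic condition on its $8d+1$ coefficients. These coefficients are polynomials of degree $O(d)$ in $x$ and in $r=\binom{n+d}d+nL$ real parameters, namely the coefficients of $p$ and the entries of $y_1,\dots,y_L$.

So for each of the $O_{d,\e}(1)$ choices of $\cV_A$, membership in $E$ is a fixed Boolean combination of $s=O_{d,\e}(1)$ polynomial inequalities of degree $\Delta=O_{d,\e}(1)$. By \cite[Theorem 2.2]{GJ95}, a family defined in this way has VC dimension at most $2r\log_2(8e\Delta s)$. The claim follows by applying the Sauer--Shelah lemma to the union of these families.

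By the Vapnik--Chervonenkis theorem, $m=O_{d,\e}(n^d)$ samples estimate the measures of all slices to within $\e$, with probability at least $0.99$. In that event, every union $A$ of cells of a polynomial of degree at most $d$ has empirical measure at least $\gamma(A)-8\e$. Applying this to the cells where $f=1$ and to those where $f=-1$, we see that every $f\in\Fcell{d}$ is fooled up to error $16\e$. It remains to rescale $\e$.
\end{proof}

\begin{thebibliography}{DKPZ21}

\bibitem[CW01]{CW01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8 (2001), 233--248.

\bibitem[DK26]{DK26} I.~Diakonikolas and D.~M.~Kane. Near-optimal independence for fooling Gaussian PTFs. arXiv:2612.47788, 2026.

\bibitem[DKPZ21]{DKPZ21} I.~Diakonikolas, D.~M.~Kane, T.~Pittas and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{COLT}, 2021.

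\bibitem[GJ95]{GJ95} P.~W.~Goldberg and M.~R.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18 (1995), 131--148.

\bibitem[GKK23]{GKK23} A.~Gollakota, A.~R.~Klivans and P.~K.~Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. \emph{STOC}, 2023.

\bibitem[Kan11a]{Kan11a} D.~M.~Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Comput. Complexity} 20 (2011), 389--412.

\bibitem[Kan11b]{Kan11b} D.~M.~Kane. $k$-independent Gaussians fool polynomial threshold functions. \emph{CCC}, 2011.

\bibitem[KOS08]{KOS08} A.~R.~Klivans, R.~O'Donnell and R.~A.~Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.

\bibitem[KSV26]{KSV26} A.~R.~Klivans, K.~Stavropoulos and A.~Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178, 2026.

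\bibitem[Led01]{Led01} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[Mil64]{Mil64} J.~Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.} 15 (1964), 275--280.

\bibitem[vNP16]{vNP16} J.~van Neerven and P.~Portal. Finite speed of propagation and off-diagonal bounds for Ornstein--Uhlenbeck operators in infinite dimensions. \emph{Ann. Mat. Pura Appl.} 195 (2016).

\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[PSW26]{PSW26} L.~Pesenti, L.~Slot and M.~Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.

\bibitem[RV23]{RV23} R.~Rubinfeld and A.~Vasilyan. Testing distributional assumptions of learning algorithms. \emph{STOC}, 2023.

\bibitem[Sav70]{Sav70} W.~J.~Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. System Sci.} 4 (1970), 177--192.

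\bibitem[STW24]{STW24} L.~Slot, S.~Tiegel and M.~Wiedmer. Testably learning polynomial threshold functions. \emph{NeurIPS}, 2024.

\end{thebibliography}

\appendix

\section{Facts and computations}\label{app:facts}

The three facts proved here are standard. Fact~\ref{fact:sphere}(2) follows from the isodiametric inequality on the sphere, and Fact~\ref{fact:norming} is a form of Auerbach's lemma.

\begin{proof}[Proof of Fact~\ref{fact:sphere}]
The density of $\sqrt{1-\xi_0^2}$ on $[0,1]$ is proportional to $s^{L-1}(1-s^2)^{-1/2}$. Part (1) follows from
\[
\int_0^r\frac{s^{L-1}\,ds}{\sqrt{1-s^2}}=r^L\int_0^1\frac{s^{L-1}\,ds}{\sqrt{1-r^2s^2}}\le r^L\int_0^1\frac{s^{L-1}\,ds}{\sqrt{1-s^2}}.
\]
In particular, a cap of angular radius $\pi/4$ has measure at most $2^{-L/2}$. Suppose that $C$ has larger measure. By L\'evy's isoperimetric inequality (see \cite{Led01}), the set of points at angular distance less than $\pi/4$ from $C$ then has measure greater than $1/2$. So this set contains two antipodal points. Hence $C$ contains two points at angular distance greater than $\pi/2$, a contradiction.
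\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:norming}]
Fix a basis $g_1,\dots,g_J$, and choose the points to maximize $|\det(g_i(\theta_l))_{i,l}|$. The maximum is positive by linear independence. By Cramer's rule, every $g$ in the space satisfies $g(\theta)=\sum_l\lambda_l(\theta)g(\theta_l)$. Here $\lambda_l(\theta)$ is the determinant with $\theta_l$ replaced by $\theta$, divided by the maximal one. Thus $|\lambda_l(\theta)|\le1$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:coef}]
H\"older's inequality gives $\E[h^2]\le\|h\|_1^{2/3}\,\E[h^4]^{1/3}$. With Fact~\ref{fact:hyper}, this yields $\|h\|_2\le3^k\|h\|_1$. The expansion of $h$ in the orthonormal Hermite basis has at most $(n+1)^k$ terms, with coefficients at most $\|h\|_2$ in absolute value. The absolute values of the coefficients of the monic univariate Hermite polynomial of degree $j$ sum to the number of involutions of $j$ elements, which is at most $j!$. So for each basis element of degree at most $k$, the corresponding sum is at most $k!\le k^k$. Multiplying these three bounds proves the claim.
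\end{proof}

\end{document}
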